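# Beyond TopDown: The Optimal Error of Private Population Counts for Spanning Tree Districts on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Duchin, Matthews, and Suwal analyzed a simplified Census noising algorithm, ToyDown, and measured its error on districts cut from random spanning trees. We ask how much better any other algorithm could do. Consider a square grid of $N=4^j$ blocks, divided into a fixed number of roughly equal districts according to the spanning tree distribution. For $\varepsilon\le1$, we prove that the optimal district population error under $\varepsilon$-differential privacy is $\Theta(N^{5/16}/\varepsilon)$. ToyDown attains it with a suitable budget allocation. We then let the line-drawer read the release and make any plan up to $e^\kappa$ times more likely. The optimal error becomes $\Theta(N^{5/16}(1+\kappa)^{-1/8}/\varepsilon)$ for $\kappa$ up to a small multiple of $\sqrt N$, and it is $O(1/\varepsilon)$ beyond a large multiple. The lower bound covers arbitrary releases and estimators. It also holds for $(\varepsilon,\delta)$-privacy when $\delta$ is at most a small multiple of $\varepsilon/\sqrt N$.

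## 1 Introduction

Census counts are noised before districts are drawn. A disclosure avoidance algorithm must therefore be accurate on regions that it has not seen. The Bureau's TopDown algorithm measures the units of a fixed geographic hierarchy, and a district's count is assembled from those units afterwards.

Cohen, Duchin, Matthews, and Suwal [8] explain the resulting error through a tractable model, *ToyDown*. With an equal budget split, its variance is governed by a *fragmentation score*, which records how a district cuts across the hierarchy. Their bound for random square districts gives error at least of order $N^{1/4}$ on $N$ blocks. That error can be avoided: mechanisms designed for rectangles have error polylogarithmic in $N$ [26].

The realistic districts in [8] come from *ReCom*, a sampler that cuts random spanning trees [10], and for these the evidence is experimental. Could a better hierarchy, better post-processing, or an entirely different release give a similar improvement here?

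In this paper we show that it cannot. We work on a square grid whose side is a power of two, with a fixed number of districts and a fixed balance tolerance. Plans follow the spanning tree distribution, which is the target of reversible ReCom [4]. For $\varepsilon\le1$ we obtain three findings.

**The optimal error.** Every $\varepsilon$-private release has error $\Omega(N^{5/16}/\varepsilon)$ in some district, with constant probability. ToyDown on a quadtree matches this with a bottom-heavy allocation. Hard inputs lie within $1/\varepsilon$ people per block of every population table. They remain hard if all counts above the block level are published exactly.

**The value of discretion.** Line-drawers read the published data and prefer some plans to others. We say that one has *discretion* $\kappa$ if no plan becomes more than $e^\kappa$ times as likely as under the spanning tree distribution. Up to $\kappa=c\sqrt N$, the best possible use of this freedom reduces the error by a factor of order $(1+\kappa)^{1/8}$. An optimal strategy is to ignore the data and ask for short boundaries. At $\kappa=C\sqrt N$ the plan can be fixed in advance, and the error drops from order $N^{1/4}/\varepsilon$ to $O(1/\varepsilon)$.

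**Population balance.** Suppose that plans are screened by any test of the published data, such as balance to within one person, and that the test always accepts with at least inverse-polynomial probability. On some inputs, a random accepted plan still has true imbalance at least $N^{5/16-o(1)}/\varepsilon$ with constant probability.

The exponent comes from loop-erased random walk. District boundaries on an $n\times n$ grid have length of order $n^{5/4}$. We find that many boundary blocks that can switch districts independently, and we mount a reconstruction attack on them. The attack forces error of order $\sqrt{n^{5/4}}=N^{5/16}$.

## 2 Background on private counts and spanning trees

### 2.1 District error and lower bounds

After [8], district errors were studied empirically by Kenny et al. [16] and by Cianfarani and Cohen [7]. Both draw plans on noised data and evaluate them on reference data. Ghazi et al. [14] improve the post-processing in TopDown. These works concern particular algorithms. We know of no earlier lower bound for general mechanisms on spanning tree districts.

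The closest geometric lower bound is that of Muthukrishnan and Nikolov [21], who show that halfplane counts on $N$ points can require error of order $N^{1/4}$. Factorization norms give general bounds for fixed workloads [12]. Neither result addresses queries whose distribution depends on the release.

Our attack descends from Dinur and Nissim [11]. McGregor et al. [20] and Haitner et al. [15] prove related square-root bounds for inner products in two-party privacy. We need a version without logarithmic loss for queries whose min-entropy falls short by a small linear amount. We get it by adapting Sherstov's argument for the gap Hamming problem [25] and combining it with the halving algorithm [18].

### 2.2 Uniform spanning trees

Compactness, sampling, and separation properties of the spanning tree distribution are studied in [23, 5, 6]. The exponent $5/4$ is due to Kenyon [17]. The analogue of our Proposition 5(ii) for a single path in the infinite tree is due to Barlow, Croydon, and Kumagai [2, Theorem 1.6(a)].

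Write UST for uniform spanning tree, and $\mathcal U$ for the UST of $\mathbb Z^2$. Paths are self-avoiding, and distances and diameters in the plane are in $\ell_\infty$. We use four published facts.

- **(U1) Negative association** [13; 19, Ch. 4]. If $f_1,\dots,f_q$ are nonnegative increasing functions of disjoint finite sets of UST edges, then $\mathbb E\prod f_i\le\prod\mathbb E f_i$. The same holds for decreasing functions, and for $\mathcal U$.
- **(U2) Monotonicity** [3]. Contract the complement of a box in $\mathbb Z^2$ to one vertex. On the edges inside the box, the UST of this graph is stochastically dominated by $\mathcal U$.
- **(U3) Sampling** [3, 19]. On a finite connected graph or on $\mathbb Z^2$, the edges by which a simple random walk first enters each vertex form a UST (Aldous–Broder). On a finite graph, a UST is also obtained by successively attaching loop-erased walks to a root, from starting points in any order (Wilson).
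- **(U4) Path lengths** [1, Proposition 2.8; 2, Lemma 2.4]. For $r\ge1$ and $\lambda\ge\lambda_0$, the following holds with probability at least $1-Ce^{-c\sqrt\lambda}$. Every path of $\mathcal U$ with both ends in $[-2r,2r]^2$ has length at most $\lambda(2r)^{5/4}$ if its diameter is at most $2r$, and length at least $r^{5/4}/\lambda$ if its diameter is at least $r$.

Let $W(r)$ be the length of the longest path of $\mathcal U$ inside $[-r,r]^2$. By (U4), for every $p\ge1$,
$$\|W(r)\|_p\le C_p\,r^{5/4}.\tag{1}$$

## 3 Plans, releases, and line-drawers

### 3.1 Setup and notation

Let $G$ be the grid graph on the *blocks* $V=\{1,\dots,n\}^2$, where $n$ is a power of two and $N=n^2$. Fix $k\ge2$ and $\eta\in(0,1)$. Positive constants $c,C$ depend only on $k,\eta$ and may change from line to line. We always take $n$ sufficiently large in terms of $k,\eta$.

A *plan* $P=(D_1,\dots,D_k)$ is an ordered partition of $V$ into connected districts, and $\partial P$ is the set of edges between districts. A plan is *balanced* if every $|D_i|$ lies within $\eta N/k$ of $N/k$. The *spanning tree distribution* on balanced plans is
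$$\mu(P)\propto\tau(D_1)\cdots\tau(D_k),$$
where $\tau(D)$ counts the spanning trees of the subgraph induced by $D$. Put $\tau=\tau(V)$.

Let $\mathcal F$ be the set of spanning forests with $k$ labeled components, and let $\mathcal F_{\rm bal}$ consist of those whose plan is balanced. The plan of a uniform $F\in\mathcal F_{\rm bal}$ has law $\mu$. Every forest extends to a tree, so $|\mathcal F|\le k!\,N^{k-1}\tau$.

A *table* is a vector $x\in\mathbb N^V$ of block populations, and $x(D)=\sum_{v\in D}x_v$. As in [8], we use bounded differential privacy, so neighboring tables differ by moving one person. A release $Y$ is $(\varepsilon,\delta)$-private if $\mathbb P_x(Y\in A)\le e^\varepsilon\,\mathbb P_{x'}(Y\in A)+\delta$ for all neighbors $x,x'$ and events $A$. The release need not be a table.

**Definition 1 (Line-drawer, discretion, error).** A *line-drawer* uses $Y$ and fresh randomness to produce a plan $P$ and population estimates $g_1,\dots,g_k$. It has *discretion* $\kappa\ge0$ if
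$$\mathbb P(P=P_0\mid Y=y)\le e^\kappa\mu(P_0)\qquad\text{for all }y\text{ and }P_0.$$
Its *error* is $\Delta=\max_i|g_i-x(D_i)|$.

Discretion zero means that $P\sim\mu$ independently of the release. Sampling from $\mu$ until a plan passes a test gives discretion $\kappa$ if the test always accepts with probability at least $e^{-\kappa}$.

### 3.2 The optimal error

Pair the blocks into *dominoes* $\{(2i-1,j),(2i,j)\}$. For $0<\varepsilon\le1$ and a table $a$, let $\mathcal X(a)$ be the set of tables obtained from $a$ by adding $K=\lfloor1/\varepsilon\rfloor$ people to one block of each domino.

**Theorem 2 (Lower bound).** There is $c>0$ with the following property. Let $0<\varepsilon\le1$, $\delta\le c\varepsilon/\sqrt N$, and $0\le\kappa\le c\sqrt N$. For every $(\varepsilon,\delta)$-private release, every line-drawer with discretion $\kappa$, and every table $a$, some $x\in\mathcal X(a)$ satisfies
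$$\mathbb P_x\left(\Delta\ge\frac{c\,N^{5/16}}{\varepsilon\,(1+\kappa)^{1/8}}\right)\ge c.$$
This holds even if privacy is required only for moves within a domino.

**Theorem 3 (Upper bounds).** Let $\varepsilon>0$. Run ToyDown on the quadtree with allocation (3) below, and estimate each district by summing its published block counts. The following hold for every table.

(a) For $0\le\kappa\le\sqrt N$, there is a line-drawer with discretion $\kappa$, whose plan is independent of the release, with
$$\|\Delta\|_2\le\frac{C\,N^{5/16}}{\varepsilon\,(1+\kappa)^{1/8}}.$$
This bound can also be attained by a nonnegative integer table with the correct total.

(b) Every way of drawing the plan with discretion $\kappa$ has $\|\Delta\|_p\le C_p\,e^{\kappa/p}N^{5/16}/\varepsilon$ for all $p\ge2$.

Moreover, for $\kappa\ge C\sqrt N$, a different $\varepsilon$-private release and a line-drawer with discretion $\kappa$ achieve $\|\Delta\|_2\le C/\varepsilon$.

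We make two observations. First, for any method of drawing plans with discretion $O(\log N)$, the lower bound and the ToyDown bound are both $N^{5/16+o(1)}/\varepsilon$. This covers the original ReCom step when $k=2$, which draws USTs of $G$ until one has a balanced cut and then makes such a cut. Indeed, a forest lies in at most $2N$ trees, and at least $|\mathcal F_{\rm bal}|/(2N)$ trees have a balanced cut. So the step has discretion at most $\log(4N^2)$.

Second, all tables in $\mathcal X(a)$ have the same total. We may therefore take $g_i=x(V)/k$ in Theorem 2, which gives the following.

**Corollary 4 (Screening for balance).** Let $\varepsilon,\delta,\kappa$ and the release be as in Theorem 2. For each output $y$, let $\mathcal G(y)$ be any set of plans with $\mu(\mathcal G(y))\ge e^{-\kappa}$. Draw $P$ from $\mu$ conditioned on $\mathcal G(Y)$. For every $a$ there is $x\in\mathcal X(a)$ such that, with probability at least $c$,
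$$\max_i\left|x(D_i)-\frac{x(V)}k\right|\ge\frac{c\,N^{5/16}}{\varepsilon\,(1+\kappa)^{1/8}}.$$

### 3.3 District boundaries

Both theorems rest on one geometric statement, proved in the appendices. A *swing leaf* of a forest is a block of forest degree one that has a grid neighbor in another district.

**Proposition 5 (Boundaries).** Let $F$ be uniform in $\mathcal F_{\rm bal}$, with plan $P$.

(i) We have $c\tau\le|\mathcal F_{\rm bal}|\le C\tau$. Always $|\partial P|\ge cn$, and $\mathbb E|\partial P|^p\le C_pn^{5p/4}$ for all $p\ge1$.

(ii) For integers $1\le r\le cn$,
$$\mathbb P\big(|\partial P|\le cnr^{1/4}\big)\le Ce^{-cn/r},\qquad \mathbb P\big(|\partial P|\le Cnr^{1/4}\big)\ge e^{-Cn/r}.$$
Some single plan has probability at least $e^{-Cn}$.

(iii) With probability at least $1-Ce^{-cn}$, the forest $F$ has at least $c|\partial P|$ swing leaves.

## 4 Upper bounds from ToyDown

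The quadtree has $d=1+\log_2n$ levels, and level $H_\ell$ consists of squares of side $2^{d-\ell}$. ToyDown adds independent Laplace noise $L_h$ of scale $2/\varepsilon_\ell$ to each $h\in H_\ell$. It then restores consistency by least squares, from the root down. It is $\varepsilon$-private for $\varepsilon=\sum\varepsilon_\ell$.

For a district $D$, let $w_h$ be the fraction of $h$ that lies in $D$, and let $\hat h$ be the parent of $h$. By [8, Section 5.1], the district error $E_D$ is a linear combination of the $L_h$, with
$$\operatorname{Var}(E_D)=\frac{8w_{\rm root}^2}{\varepsilon_1^2}+\sum_{\ell=2}^d\frac8{\varepsilon_\ell^2}\sum_{h\in H_\ell}(w_h-w_{\hat h})^2.\tag{2}$$
We use the geometric allocation of Cormode et al. [9]:
$$\varepsilon_{d-j}=\varepsilon\cdot\frac{2^{-j/3}}{\sum_{i=0}^{d-1}2^{-i/3}}\ \ge\ \frac\varepsilon5\,2^{-j/3}.\tag{3}$$

**Lemma 6 (Variance and perimeter).** Every district $D$ of a balanced plan $P$ has $\operatorname{Var}(E_D)\le C|\partial P|/\varepsilon^2$.

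*Proof.* Consider a square of side $R$ and weight $w$. Its four children contribute at most $4w(1-w)$ to the inner sum in (2). Route each of its blocks in $D$ to each of its blocks outside $D$, first along a row and then along a column. Each of these $R^4w(1-w)$ routes crosses $\partial P$, and an edge carries at most $R^3/2$ routes. So the square contains at least $2Rw(1-w)$ edges of $\partial P$.

Taking $R=2^{j+1}$, the inner sum at level $d-j$ is at most $2^{-j}|\partial P|$. Hence
$$\operatorname{Var}(E_D)\le\frac{200}{\varepsilon^2}\Big(n^{2/3}+|\partial P|\sum_{j\ge0}2^{-j/3}\Big).$$
Finally, $|\partial P|\ge cn$. ∎

*Proof of Theorem 3.* A linear combination of independent centered Laplace variables has $L^p$ norm at most $C_p$ times its standard deviation. Lemma 6 and Proposition 5(i) therefore give $\|\Delta\|_p\le C_pn^{5/8}/\varepsilon$ when $P\sim\mu$ independently of the noise. Discretion $\kappa$ multiplies $\mathbb E\Delta^p$ by at most $e^\kappa$. This proves (b), and it proves (a) for $\kappa$ below any fixed constant.

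For larger $\kappa\le n$, take $r=\lceil Cn/\kappa\rceil$ and condition $\mu$ on $|\partial P|\le Cnr^{1/4}$. By Proposition 5(ii), this has discretion $\kappa$. Lemma 6 gives $\mathbb E\Delta^2\le Cn^{5/4}\kappa^{-1/4}/\varepsilon^2$.

For an integer table we project, as in [22]. Define a seminorm by $\|z\|_*^2=\mathbb E_P\sum_iz(D_i)^2$, using the chosen plan distribution. Replace the ToyDown output $\alpha$ by a closest table $\hat x$ with total $x(V)$. Neighboring tables have equal totals, so this preserves privacy. The triangle inequality gives $\|\hat x-x\|_*\le2\|\alpha-x\|_*$. We make no efficiency claim for this step.

For the last assertion, fix a plan of probability at least $e^{-Cn}$ and always draw it. Release its $k$ populations with Laplace noise of scale $2/\varepsilon$. ∎

## 5 Reconstruction along district boundaries

A line-drawer can favor plans on which the release is accurate, so we cannot treat its queries as uniformly random. We first show that accurate answers to any sufficiently spread-out queries confine the data to a short list. We then show that a private release cannot reliably produce such a list.

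### 5.1 Accurate answers give a short list

**Lemma 7 (List reconstruction).** There are absolute constants $\beta,t,\theta>0$ such that the following holds for large $m$. Let $\pi$ be a product measure on $\{0,1\}^m$ with marginals in $[1/4,3/4]$. Let $(s,g)\in\{0,1\}^m\times\mathbb R$ be random, with the law of $s$ at most $e^{\beta m}\pi$. Then the set
$$\mathcal L=\Big\{w\in\{0,1\}^m:\ \mathbb P\big(|\langle s,w\rangle+b-g|>t\sqrt m\big)\le\theta\text{ for some }b\in\mathbb R\Big\}$$
has at most $2^{m/20}$ elements.

*Proof.* Write $\mathsf h$ for binary entropy. We first count the cube points within distance $\rho\sqrt m$ of an affine subspace of dimension at most $\zeta m$. Their projections lie in a ball of radius $\sqrt m/2$, which is covered by at most $(1+1/\rho)^{\zeta m}$ balls of radius $\rho\sqrt m$. Two of these points that project into the same small ball differ in at most $16\rho^2m$ coordinates. So there are at most $(1+1/\rho)^{\zeta m}2^{\mathsf h(16\rho^2)m}$ such points. Fix a small $\rho$, and then $\zeta$, so that this is at most $2^{m/20}$. Put $t=\rho^2/48$ and $q=\lceil\zeta m\rceil$.

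Suppose that $|\mathcal L|>2^{m/20}$. We can then choose $w_0,\dots,w_q\in\mathcal L$, each farther than $\rho\sqrt m$ from the affine hull of its predecessors. The vectors $z_j=(w_j-w_0)/\sqrt m$ have norm at most one, and each is at distance at least $\rho$ from the span of the earlier ones.

Take an independent copy $(s',g')$ and put $u=s-s'$. The estimates and the offsets cancel in $\langle u,w_j-w_0\rangle$, so $\mathbb P(|\langle u,z_j\rangle|>4t)\le4\theta$. We will choose $\theta\le1/16$. Put $q'=q-\lfloor8\theta q\rfloor\ge q/2$. By Markov's inequality, with probability at least $1/2$ there is a set $J$ of $q'$ indices with
$$|\langle u,z_j\rangle|\le4t\qquad\text{for all }j\in J.\tag{4}$$

Fix $J$, and let $\sigma_1,\dots,\sigma_{q'}$ be the singular values of the matrix with rows $z_j$, $j\in J$. Then $\prod\sigma_i\ge\rho^{q'}$ and $\sum\sigma_i^2\le q'$. At least half of them are at least $\rho^2/3$. Otherwise, using $\sigma\le e^{\sigma^2/2}$ for the large ones, their product would be at most $(e\rho^2/3)^{q'/2}<\rho^{q'}$.

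Let $\Pi$ be the projection onto the right singular vectors with $\sigma_i\ge\rho^2/3$, and let $r\ge q'/2$ be its rank. Then (4) implies
$$\|\Pi u\|^2\le\frac9{\rho^4}\cdot16t^2q'\le\frac r8.$$

Under $\pi\otimes\pi$, the coordinates of $u$ are independent, centered, bounded by one, and have variance at least $3/8$. So $\|\Pi u\|^2$ has mean at least $3r/8$. The Hanson–Wright inequality [24] bounds the probability that it deviates from its mean by $v$ by $2\exp(-c\min(v^2/r,v))$. Thus (4) has probability at most $2e^{-c_0q}$ under $\pi\otimes\pi$, with $c_0$ absolute. Changing measure and summing over $J$ gives
$$\tfrac12\le e^{2\beta m}\cdot2^{\mathsf h(8\theta)q}\cdot2e^{-c_0q}.$$
Choose $\theta$ with $2^{\mathsf h(8\theta)}\le e^{c_0/2}$, and take $\beta=c_0\zeta/8$. The right side tends to zero, a contradiction. ∎

### 5.2 Private lists usually miss

**Lemma 8 (Adaptive lists).** Let $\xi$ be uniform on $\{0,1\}^I$. Consider an algorithm that is $(1,\delta')$-private with respect to changing one bit of $\xi$. It either declines, or outputs an $m$-element set $B\subseteq I$ and a list $\mathcal L\subseteq\{0,1\}^B$ with $|\mathcal L|\le2^{m/20}$. Let $A$ be the event that it does not decline. For large $m$,
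$$\mathbb P(A,\ \xi_B\in\mathcal L)\le\frac{\mathbb P(A)}5+\frac{2|I|\delta'}m.$$

*Proof.* On $A$, go through $B$ in a fixed order. Predict each bit by majority vote among the list members that agree with $\xi$ on the earlier bits, and abstain if there are none. Each mistake at least halves the surviving list, so there are at most $m/20+1$ mistakes. If $\xi_B\in\mathcal L$, we never abstain, and at least $19m/20-1$ predictions are correct.

For $v\in I$, whether and what we predict at $v$ depends only on the output and on the other bits of $\xi$. Fixing those bits, applying privacy, and averaging gives
$$\mathbb P(\text{correct at }v)\le e\,\mathbb P(\text{mistake at }v)+\delta'.$$
Summing over $v$,
$$(19m/20-1)\,\mathbb P(A,\ \xi_B\in\mathcal L)\le e\,(m/20+1)\,\mathbb P(A)+|I|\delta'.$$
The lemma follows because $e/19<1/5$. ∎

### 5.3 Proof of Theorem 2

**The input.** Choose $x$ uniformly from $\mathcal X(a)$. It is encoded by a uniform vector $\xi$ with one bit for each of the $N/2$ dominoes. Changing a bit moves $K$ people within a domino. By group privacy, $Y$ is $(1,\delta')$-private in $\xi$, with $\delta'=e\delta/\varepsilon$.

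After the line-drawer acts, draw independent USTs of its districts. The resulting forest satisfies
$$\mathbb P(F=F_0\mid Y)\le e^\kappa/|\mathcal F_{\rm bal}|.\tag{5}$$

**Many swing leaves.** Apply Proposition 5(ii) with $r=\lfloor c'n/(1+\kappa)\rfloor$, where $c'$ is small enough that $Ce^{-cn/r}\le e^{-\kappa}/4$. If the constant in the theorem is small, then $r\ge1$, and the failure probability in Proposition 5(iii) is also at most $e^{-\kappa}/4$. So by (5) there is $c_1>0$ such that, given any $Y$, with probability at least $1/2$ the forest has at least $2km$ swing leaves, where
$$m=\big\lceil c_1n^{5/4}(1+\kappa)^{-1/4}\big\rceil\ge c_1n.$$
Shrinking the constant in the theorem further does not affect $c_1$.

**Independent reattachments.** Color $V$ as a checkerboard. For a color $\chi$ and an index $i$, let $S_{\chi,i}(F)$ be the set of leaves of color $\chi$ with a grid neighbor in $D_i$ and a grid neighbor outside $D_i$. If $F$ has at least $2km$ swing leaves, one of these $2k$ sets has at least $m$ elements. In fixed orderings, take the first such $(\chi,i)$ and the set $B$ of its first $m$ elements. Let $F^\circ$ be the labeled forest left by deleting $B$. We call $\mathcal R=(\chi,i,B,F^\circ)$ the *record* of $F$.

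Let $\mathcal C(\mathcal R)\subseteq\mathcal F$ consist of all forests obtained from $F^\circ$ by attaching each $v\in B$ to one of its grid neighbors. They need not be balanced. No two blocks of $B$ are adjacent. So under the uniform measure on $\mathcal C(\mathcal R)$, the indicators $s_v=\mathbf 1\{v\in D_i\}$ for $v\in B$ are independent, with means in $[1/4,3/4]$.

Reattachment changes neither the degrees of blocks of color $\chi$ nor the districts of blocks of the other color. It therefore preserves $S_{\chi,i}$. Distinct records with the same $(\chi,i)$ thus have disjoint sets $\mathcal C(\mathcal R)$, and $\sum_{\mathcal R}|\mathcal C(\mathcal R)|\le2k|\mathcal F|$.

Given $Y$, call a record *heavy* if its conditional probability is at least $e^{\kappa-\beta m}|\mathcal C(\mathcal R)|/|\mathcal F_{\rm bal}|$. We may assume $\kappa\le\beta c_1n/2$. By Proposition 5(i), the other records have total probability at most
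$$2k\,e^{\kappa-\beta m}\,|\mathcal F|/|\mathcal F_{\rm bal}|\le CN^{k-1}e^{-\beta c_1n/2}\le1/4.$$
So the event $A$ that $F$ has a heavy record satisfies $\mathbb P(A)\ge1/4$. By (5), given $Y$ and a heavy record, the law of $F$ is at most $e^{\beta m}$ times the uniform measure on $\mathcal C(\mathcal R)$.

**The attack.** For $v\in B$, let $w_v$ indicate that $v$ received the $K$ extra people. The blocks of $B$ lie in different dominoes, so $w$ consists of $m$ bits of $\xi$, up to known complementations. Put
$$g=\frac1K\Big(g_i-\sum_{v\in B}s_va_v\Big),\qquad b=\frac{x(D_i\setminus B)}K.$$
Then
$$x(D_i)-g_i=K\big(\langle s,w\rangle+b-g\big).\tag{6}$$
The offset $b$ is determined by $(\xi,\mathcal R)$. The forest and the estimates are generated from $Y$ with fresh randomness, so $(s,g)$ is independent of $\xi$ given $(Y,\mathcal R)$.

On $A$, apply Lemma 7 to the law of $(s,g)$ given $(Y,\mathcal R)$, and output $B$ together with the resulting list $\mathcal L$. Otherwise decline. This is a post-processing of $Y$, so Lemma 8 gives
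$$\mathbb P(A,\ w\notin\mathcal L)\ge\frac45\cdot\frac14-\frac{N\delta'}m\ge\frac1{10},$$
using $\delta\le c\varepsilon/n$.

Condition on any $(\xi,Y,\mathcal R)$ for which $A$ holds and $w\notin\mathcal L$. By (6) and the definition of $\mathcal L$, we have $\Delta>tK\sqrt m$ with probability greater than $\theta$. So $\mathbb P(\Delta>tK\sqrt m)\ge\theta/10$ for a random $x\in\mathcal X(a)$, and hence for some fixed $x$. Since $K\ge1/(2\varepsilon)$, the theorem follows. ∎

## 6 Conclusion

For spanning tree districts on a grid, ToyDown can be improved by at most a constant factor once its budget is allocated geometrically. No change of hierarchy, measurements, or post-processing changes the exponent. Choosing plans carefully helps only at the rate $\kappa^{-1/8}$, until the discretion is of the order needed to name a plan in advance.

These errors are small compared with district populations, which agrees with the practical conclusions of [8]. Our constants are not explicit, and we make no numerical claim about real geographies. It remains open to treat irregular block graphs, a growing number of districts, and the stationary law of the original ReCom chain for $k>2$.

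## Appendix A. Boundary length

We prove Proposition 5(i) and (ii) by comparing balanced forests with a UST $T$ of $G$. Put $\gamma=(1-\eta)/k$, so every district has at least $\gamma N$ blocks, and put $\gamma'=\gamma/(2k)$. We write $\partial F$ for the boundary of the plan of $F$.

### A.1 Cuts and dual paths

The planar dual of $G$ consists of a box $V^*=\{1,\dots,n-1\}^2$ of faces and an outer vertex $o$. The duals of the edges missing from $T$ form a UST $T^*$ of the dual graph.

Among paths of $T^*$ inside $V^*$, let $\ell_{\max}$ be the greatest length. Let $\ell_{\min}$ be the least length of such a path with diameter at least $\gamma'n$, or $\infty$ if there is none. By (U2) and (1),
$$\|\ell_{\max}\|_p\le C_pn^{5/4}.\tag{7}$$

A *bond* is an edge cut with both sides connected. Its dual is a simple cycle. If $F\subseteq T$, then each of the $k-1$ edges of $T\setminus F$ splits $T$ in two and so defines a bond. The union of these bonds is $\partial F$.

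**Lemma 9 (Bonds).** Let $F\in\mathcal F_{\rm bal}$ and $F\subseteq T$. Every bond $\Gamma$ whose sides are unions of districts satisfies
$$\gamma'n\le\ell_{\min}\le|\Gamma|\le k(\ell_{\max}+2).$$
At least $(\ell_{\min}/k^2)^{k-1}$ spanning trees contain $F$.

*Proof.* Suppose the vertices of the dual cycle other than $o$ have diameter $s$. All endpoints of $\Gamma$ then lie in a subsquare of $V$ of side $s+2$. If that square is not all of $V$, its complement is connected and lies on one side of $\Gamma$, so the square contains the other side. In either case $(s+2)^2\ge\gamma N$.

At most $k-1$ edges of $\Gamma$ belong to $T$. Deleting their duals and $o$ from the cycle leaves at most $k$ paths of $T^*$ inside $V^*$. This gives the upper bound. One of these paths has diameter at least $(s-k)/k\ge\gamma'n$, which gives the lower bound.

Now contract each district to a vertex. Every cut of the resulting multigraph contains a bond, so it has at least $\ell_{\min}$ edges. The pairs of districts joined by at least $\ell_{\min}/k^2$ edges therefore form a connected graph. Fix a spanning tree of that graph, and choose one grid edge for each of its $k-1$ pairs. Each choice extends $F$ to a different tree. ∎

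**Lemma 10 (Short dual paths are rare).** For integers $1\le r\le\gamma'n/2$,
$$\mathbb P(\ell_{\min}\le cnr^{1/4})\le Ce^{-cn/r}.$$
Consequently $\|1/\ell_{\min}\|_p\le C_pn^{-5/4}$ for all $p\ge1$.

*Proof.* By (U2), it suffices to consider paths of $\mathcal U$ in $V^*$. Tile the plane by cells $z+[0,r)^2$, with $z\in r\mathbb Z^2$. Call a cell *fast* if $z+[-2r,2r]^2$ contains a path of $\mathcal U$ with diameter at least $r$ and length less than $r^{5/4}/\lambda$. This is an increasing event. By (U4), a large constant $\lambda$ makes its probability at most any prescribed $p_0>0$.

Split the cells into 25 classes according to $z$ modulo $5r$. Within a class, the boxes $z+[-2r,2r]^2$ are disjoint. At most $16^q$ connected sets of $q$ cells contain a given cell. If half of such a set is fast, then at least $q/50$ of its cells in one class are fast. By (U1), the probability that this happens for some connected set that meets $V^*$ and has $q\ge\gamma'n/r$ is at most
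$$C(n/r)^2\sum_{q\ge\gamma'n/r}32^q\,p_0^{q/50}\le Ce^{-cn/r},$$
when $p_0$ is small.

Outside this event, a path of diameter at least $\gamma'n$ visits at least $\gamma'n/(50r)$ cells of one class that are not fast. From a visit to each such cell, follow the path in a suitable direction until it has moved distance $r$. These subpaths are disjoint, and each has length at least $r^{5/4}/\lambda$. This proves the tail bound. The moment bound follows by summing over dyadic $r$ and using $\ell_{\min}\ge\gamma'n$. ∎

### A.2 Edges that can be cut

The *trunk* of $T$ is the set of edges whose removal leaves at least $\gamma N$ blocks on each side. Let $X$ be its size. The tree $T$ contains at most $k!\,X^{k-1}$ balanced forests.

**Lemma 11 (Trunk size).** For all $p\ge1$, $\|X\|_p\le C_pn^{5/4}$.

*Proof.* Generate $T$ by the Aldous–Broder walk from a corner of $G$, and root it there. The trunk, if nonempty, is a subtree. Its leaf edges cut off disjoint sets of at least $\gamma N$ blocks, so it has at most $1/\gamma$ leaves. It is therefore covered by at most $1/\gamma$ paths directed toward the root.

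Consider concentric boxes $Q=z+[-r,r]^2$ and $Q'=z+[-3r,3r]^2$, where $Q'$ avoids the border of $G$ and $|Q'|<\gamma N$. Let $X_Q$ count the blocks of $Q$ whose parent edge is in the trunk. We claim that $\|X_Q\|_p\le C_pr^{5/4}$.

An *excursion* runs from an entry into $Q$ until the next exit from $Q'$. During an excursion, the walk is a simple random walk on $\mathbb Z^2$. By the invariance principle, each excursion has conditional probability at least $c$ of containing a circuit in $Q'\setminus Q$ that surrounds $Q$. Let $J$ be the index of the first one that does.

Suppose $v\in Q$ is first visited after excursion $J$. Its descendants are first visited later still, so its subtree avoids the circuit and lies in $Q'$. Its parent edge is then outside the trunk. Hence only the first $J$ excursions contribute to $X_Q$.

First-visit times decrease along a path toward the root. So the vertices of that path first visited during excursion $j$ form a subpath of the first-entry tree of that excursion alone. Continuing the excursion by an independent walk on $\mathbb Z^2$ extends this tree to a copy of $\mathcal U$, by (U3). The subpath thus has at most $W_j+1$ vertices, where $W_j$ has the law of $W(3r+1)$ given the history before the excursion. That history determines whether $J\ge j$. By (1),
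$$\|X_Q\|_p\le\gamma^{-1}\sum_{j\ge1}\mathbb P(J\ge j)^{1/p}\,\|W(3r+1)+1\|_p\le C_pr^{5/4}.$$

For a block at distance $s\ge20$ from the border, take the largest power of two $r\le\min(s,\gamma n)/10$. Cover the block by a box $Q$ of radius $r$ centered in $r\mathbb Z^2$. This uses $O(n/r)$ boxes of each radius and leaves $O(n)$ blocks uncovered. Therefore
$$\|X\|_p\le Cn+C_p\sum_{r\le n\text{ dyadic}}(n/r)\,r^{5/4}\le C_pn^{5/4}.\qquad∎$$

### A.3 Plans with short boundaries

Write $\mathrm{LE}$ for chronological loop erasure. For a finite walk $\omega$, put $\Lambda(\omega)=\max_{s\le t}|\mathrm{LE}(\omega[s,t])|$.

The loop erasure of a concatenation $\omega\omega'$ is an initial segment of $\mathrm{LE}(\omega)$, followed by the loop erasure of a final segment of $\omega'$. To see this, split at the first vertex of $\mathrm{LE}(\omega)$ that $\omega'$ visits, and at the last visit of $\omega'$ to it. In particular, $\Lambda(\omega\omega')\le\Lambda(\omega)+\Lambda(\omega')$.

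**Lemma 12 (Loop erasures of all segments).** Simple random walk $S$ on $\mathbb Z^2$ satisfies $\mathbb E\Lambda(S[0,M])\le CM^{5/8}$.

*Proof.* For a time interval $I$ with right endpoint $t$, put $\phi(I)=\max_{s\in I}|\mathrm{LE}(S[s,t])|$. Each of these loop erasures follows last-exit edges of $S[I]$. So it is a path in the first-entry tree of the reversed walk, which extends to a copy of $\mathcal U$. The reversed walk moves farther than $u\sqrt{|I|}$ with probability at most $Ce^{-cu^2}$. Splitting over dyadic $u$ and applying (1) and Cauchy–Schwarz gives $\mathbb E\phi(I)^2\le C|I|^{5/4}$.

Every interval is a concatenation of dyadic intervals, with at most two of each length. Its loop erasure has length at most the sum of their values of $\phi$. Bounding the maximum at each length by the square root of the sum of squares gives
$$\mathbb E\Lambda(S[0,M])\le2\sum_{2^j\le M}\big(CM2^{-j}\,2^{5j/4}\big)^{1/2}\le CM^{5/8}.\qquad∎$$

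**Lemma 13 (Strips).** For integers $1\le r\le cn$, at least $e^{-Cn/r}\tau$ balanced forests have $|\partial F|\le Cnr^{1/4}$. Some balanced plan has at least $4^{-kn}\tau$ forests.

*Proof.* For $1\le j<k$, let strip $j$ consist of the rows of $V^*$ within distance $4r$ of row $y_j=\lfloor jn/k\rfloor$. For small $c$ the strips are disjoint and avoid the top and bottom rows. Moreover, any choice of one left-to-right crossing in each strip cuts $G$ into a balanced plan.

For a walk started at $z$ in column 1, let $\mathcal E_j$ be the event that it stays in strip $j$ until it leaves $V^*$, leaves on the right, and has loop erasure of length at most $Cnr^{1/4}$. We claim that
$$\sum_z\mathbb P_z(\mathcal E_j)\ge e^{-Cn/r}.\tag{8}$$

Start a walk $S$ on $\mathbb Z^2$ uniformly in $\{1-r,\dots,0\}\times\{y_j,\dots,y_j+r-1\}$. Run it for $J=\lceil n/r\rceil+1$ stages of $r^2$ steps each. Call a stage *successful* if it

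- stays within distance $3r$ of its start,
- ends at least $r$ columns farther right and within $r$ rows of $y_j$, and
- has $\Lambda\le Cr^{5/4}$.

From any start within $r$ rows of $y_j$, the first two conditions hold with probability at least an absolute $p_1>0$. This follows from the invariance principle for large $r$, and directly for bounded $r$. By Lemma 12, the third fails with probability at most $p_1/2$ if $C$ is large. So all stages succeed with probability at least $(p_1/2)^J$.

On this event the walk reaches column $n$. Let $s-1$ be its last time in column 0 before it first does so. By subadditivity of $\Lambda$, the walk from time $s$ realizes $\mathcal E_j$. The uniform start gives $\mathbb P(S_s=z)\le r^{-2}$ for every fixed $s$ and $z$. A union bound over $s\le Jr^2$ and the Markov property give $(p_1/2)^J\le J\sum_z\mathbb P_z(\mathcal E_j)$, which proves (8).

Now run Wilson's algorithm for $T^*$ with root $o$, starting from points $z_1,\dots,z_{k-1}$ of column 1. With probability at least $\prod_j\mathbb P_{z_j}(\mathcal E_j)$, the branch from each $z_j$ crosses strip $j$ and has length at most $Cnr^{1/4}$. In that case, delete from $T$ the $k-1$ border edges immediately to the left of the $z_j$. The result is a balanced forest whose boundary consists of these crossings. Labeled from bottom to top, it determines both $T$ and the $z_j$. Summing over the $z_j$ and applying (8) proves the first assertion.

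For the second, require each walk to run straight along row $y_j$. Each does so with probability $4^{-(n-1)}$. ∎

### A.4 From trees to forests

Let $f$ and $\tilde f$ be nonnegative functions with $f(F)\le\tilde f(T)$ whenever $F\in\mathcal F_{\rm bal}$ and $F\subseteq T$. Share each $f(F)$ equally among the trees containing $F$. Lemmas 9–11 and Hölder's inequality give
$$\sum_{F\in\mathcal F_{\rm bal}}f(F)\le C\tau\,\mathbb E\Big[\tilde f(T)\,(X/\ell_{\min})^{k-1}\Big]\le C\tau\,\|\tilde f(T)\|_2.$$
Taking $f=\tilde f=1$ shows $|\mathcal F_{\rm bal}|\le C\tau$. Lemma 13 with $r=\lfloor cn\rfloor$ shows $|\mathcal F_{\rm bal}|\ge c\tau$. Hence, for a uniform balanced forest,
$$\mathbb E f(F)\le C\,\|\tilde f(T)\|_2.\tag{9}$$

*Proof of Proposition 5(i) and (ii).* Lemma 9 gives $\gamma'n\le\ell_{\min}\le|\partial F|\le k^2(\ell_{\max}+2)$ whenever $F\subseteq T$. The moment bounds now follow from (9) and (7). The first inequality in (ii) follows from (9), applied to indicators, and Lemma 10. The rest of (ii) follows from Lemma 13 and $|\mathcal F_{\rm bal}|\le C\tau$. ∎

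## Appendix B. Swing leaves

A long boundary need not have many movable blocks: districts might interlock in corridors one block wide. We show that such boundaries are exponentially rare.

The blocks at distance one from $v$ form its *ring*, an 8-cycle that is truncated at the border of $G$. Call $v\in D_i$ a *pivot* if it has a grid neighbor outside $D_i$, and all its grid neighbors in $D_i$ lie on one arc of the ring contained in $D_i$.

**Lemma 14 (Finding a pivot).** Suppose a rectangle $Q\subseteq V$ meets at least two districts and contains a $3\times3$ square lying in one district. Then $Q$ contains a pivot.

*Proof.* Extend the square to a maximal rectangle $Q_0\subseteq Q$ inside its district $D_i$. Since $Q_0\ne Q$, some block $v\in Q_0$ has a grid neighbor outside $D_i$.

If $v$ can be chosen away from the corners of $Q_0$, then its other three neighbors lie on an arc inside $Q_0$, so it is a pivot.

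Otherwise $v$ is a corner, and every grid neighbor of every non-corner block of $Q_0$ lies in $D_i$. The two neighbors of $v$ in $Q_0$ are joined through the inner diagonal block. Any other neighbor of $v$ is joined to one of these two through an outer diagonal block. That block is adjacent to a non-corner block of $Q_0$, so it lies in $D_i$. Again $v$ is a pivot. ∎

*Proof of Proposition 5(iii).* We first find many pivots. Tile $V$ by $R\times R$ cells, where $R$ is a large constant power of two. In each cell, fix $\lfloor R/3\rfloor^2$ disjoint $3\times3$ squares. Call a square *solid* if the edges of $T$ inside it connect it. Call a cell *good* if one of its squares is solid.

A square is solid with probability at least $4^{-8}$, since the Aldous–Broder walk can start at its corner and trace it in eight steps. By (U1), any $q$ given cells all fail to be good with probability at most $p_0^q$, where $p_0=(1-4^{-8})^{\lfloor R/3\rfloor^2}$. For large $R$, the union bound used in Lemma 10 shows that with probability at least $1-Ce^{-cn}$,
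$$\text{every connected set of at least }\gamma'n/(4R^2)\text{ cells is at least half good.}\tag{10}$$

Suppose $T$ satisfies (10), and let $F\subseteq T$ be balanced. Let $\Gamma$ be the largest of the $k-1$ bonds defined by $T\setminus F$, so that $|\Gamma|\ge\max(|\partial F|/k,\gamma'n)$. The endpoints of $\Gamma$ form a connected subset of $G$, because its edges can be ordered so that consecutive ones share a unit face. They therefore meet a connected set of $q\ge|\Gamma|/(4R^2)$ cells.

At least $q/2-k$ of these cells are good and contain no edge of $T\setminus F$. In each, a solid square lies in a single district. Enlarge such a cell by one block in every direction, within $V$. The enlarged cell contains an edge of $\Gamma$, so it contains a pivot by Lemma 14. A block lies in at most four enlarged cells, so $F$ has at least $c|\partial F|$ pivots. By (9), a uniform balanced forest has this many pivots with probability at least $1-Ce^{-cn}$.

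Now condition on a plan $P$ with at least $c|\partial P|$ pivots. The trees in its districts are independent USTs. A pivot $v\in D_i$ is a leaf with probability at least $4^{-7}$. Indeed, start the Aldous–Broder walk on $D_i$ at one end of the arc. If it begins by tracing the arc, then it visits all neighbors of $v$ in $D_i$ before $v$, and $v$ has no children.

At least half of the pivots share a checkerboard color. For these, the events of having degree at most one are decreasing and depend on disjoint edge sets. By (U1), the number $Z$ of them that are leaves satisfies
$$\mathbb E\big[e^{-Z}\mid P\big]\le\big(1-(1-e^{-1})4^{-7}\big)^{c|\partial P|/2}.$$
Markov's inequality and $|\partial P|\ge\gamma'n$ give $Z\ge c|\partial P|$ with conditional probability at least $1-e^{-cn}$. A pivot that is a leaf is a swing leaf, which completes the proof. ∎
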